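# Comparing Rough Populations of Parameters with Trial Heterogeneity: When Are Counts as Good as True Proportions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations of success probabilities are observed through binomial counts with arbitrary numbers of trials. We ask when the counts are as informative about the *difference* of the two mixing densities as the probabilities themselves, in the sense that minimax risks agree asymptotically for every bounded loss. We give a necessary and sufficient condition on the trial profile. It involves only the smoothness $\gamma>1/2$ of the difference. The individual densities are bounded above and below but need no smoothness, and the two groups may have unrelated trial counts. For $\gamma\ge2$, the condition is that a truncated harmonic mean of the trials grows faster than $n^{5/(4\gamma+2)}$. Under it, one explicit randomization transfers estimators, tests, confidence bands and cross-validation rules from true proportions to counts. For a single positive $s$-smooth density, we find the exact order of the Le Cam distance between counts and true proportions, for every $s>0$ and every profile. If the density may vanish, the threshold for equal trials becomes $n^{2/\min(s,3)}$.

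## 1 Introduction

Binomial mixtures describe collections of units, each with its own success probability. Earlier work treats identifiability (Teicher, 1963), estimation in Wasserstein distance (Tian et al., 2017; Vinayak et al., 2019), and estimation of a Lipschitz mixing density (Ye and Bickel, 2021).

Lee, Baćak and Kennedy (2025), hereafter LBK, added two features that arise when comparing conviction rates across types of attorney. The numbers of trials vary widely, and the target is the difference of two densities, which may be much smoother than either one. Their recurring question is how many trials are needed before counts can stand in for true proportions.

For a $\gamma$-smooth difference of Lipschitz densities, their kernel estimator attains the oracle rate when the harmonic mean of the trials satisfies $\tilde t\gtrsim n^{2\gamma/(2\gamma+1)}$. This improves to $n^{(\gamma+1)/(2\gamma+1)}$ when both densities are twice smooth. They derive separate conditions for Lepski's method and for confidence intervals, and leave cross-validation open. Lee and Kennedy (2026) have since found the minimax pointwise rate for one $s$-smooth density, including under unequal trials. With a common trial count $t$, the oracle rate is reached at $t\asymp n^{2/(2s+1)}$.

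Each of these results concerns one loss or one procedure. We answer the question for all procedures and all bounded losses at once.

- Theorem 1 characterizes the profiles under which nothing is lost about the density difference. The roughness of the individual densities plays no role.
- Theorem 2 gives the exact order of the loss when the density itself is the target.
- Theorem 3 shows that zeros of the density create a barrier at $n^{2/3}$ trials, which no amount of smoothness removes.

Our framework is the comparison of experiments (Le Cam, 1964), with nuisance parameters handled through worst-case risk in the spirit of Hájek (1967). Nussbaum (1996), Carter (2002), and Ray and Schmidt-Hieber (2018) compare direct or binned samples from a smooth density with Gaussian experiments. Liese et al. (2019) give a Gaussian approximation of the mixture Rasch model. The extreme case in which each unit is either observed exactly or missing is the problem of additional observations, or sample amplification (Mammen, 1986; Axelrod et al., 2022). These works reproduce the whole experiment. In Theorem 1 the individual densities are too rough to be reproduced, and our randomization deliberately changes both while preserving their difference.

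### 1.1 Setup & Notation

We observe independent counts $X_i\mid Q_i\sim\mathrm{Bin}(t_i,Q_i)$, $i=1,\dots,n$. The integers $t_i\ge0$ are fixed and known, and we set $1/0=\infty$. The *oracle* observes $Q=(Q_1,\dots,Q_n)$.

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The Hölder class $\mathcal H(\beta,L)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, the last being $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.

Each unit has a fixed label $A_i\in\{0,1\}$, and $Q_i\sim p_{A_i}$. The group sizes satisfy $n_0,n_1\ge\epsilon n$ for a fixed $\epsilon>0$. The target is $\tau=p_1-p_0$, and the model is
$$
\mathcal D_\gamma=\{(p_0,p_1):\ p_{\min}\le p_0,p_1\le p_{\max},\ \ \tau\in\mathcal H(\gamma,L),\ \ \|\tau\|_\infty\le\tau_{\max}\}.
$$
Here $0<p_{\min}<1<p_{\max}$ and $0<\tau_{\max}<2\min(1-p_{\min},p_{\max}-1)$, so that $1\pm\tau/2$ lies strictly within the density bounds. The densities $p_0,p_1$ are otherwise only measurable.

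Let $\mathcal L(\tau,v)\in[0,1]$ be a loss on a Borel space of actions $v$. Write $\mathcal R_X(\mathcal L)$ and $\mathcal R_Q(\mathcal L)$ for its minimax risks over $\mathcal D_\gamma$, using randomized rules based on $X$ and on $Q$. The oracle can simulate $X$, so $\mathcal R_X\ge\mathcal R_Q$. We study
$$
\delta_\tau=\sup_{\mathcal L}\{\mathcal R_X(\mathcal L)-\mathcal R_Q(\mathcal L)\}.
$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed model parameters, but never on $n$ or the trials. We write $\mathrm{TV}$ for total variation, $\|\cdot\|$ for the $L_2[0,1]$ norm, and $|\cdot|$ for the Euclidean norm. The orthonormal Legendre polynomials on $[0,1]$ are $\phi_0,\phi_1,\dots$.

**Paper outline.** Section 2 treats the density difference and Section 3 the individual densities. Section 4 lists what remains open. The main proofs are in the Appendix.

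## 2 Main Theoretical Results

### 2.1 An Index of the Trial Profile

Given a count $X$ out of $t$ trials, draw $Z\sim\mathrm{Beta}(X+1,t-X+1)$. We call $Z$ the *beta draw*. If $Q$ has density $f$, then $Z$ has density
$$
M_tf(z)=(t+1)\sum_{x=0}^t b_{t,x}(z)\int b_{t,x}f,\qquad b_{t,x}(z)=\binom txz^x(1-z)^{t-x}.
$$
This is the Bernstein–Durrmeyer operator, a symmetric Markov kernel. By Derriennic (1981, Theorem III.3), $M_t\phi_k=\lambda_{t,k}\phi_k$, where
$$
\lambda_{t,k}=\prod_{j=0}^{k-1}\frac{t-j}{t+j+2}\quad(k\le t),\qquad \lambda_{t,k}=0\quad(k>t).
$$
Lee and Kennedy (2026) use the same diagonalization. We need two standard consequences.

**Lemma 1.** *Let $t\ge0$ and $k\ge1$.*

*(a) The quantity $1-\lambda_{t,k}$ is nondecreasing in $k$, and $1-\lambda_{t,k}\asymp\min(1,k^2/t)$.*

*(b) If $w$ is a polynomial of degree at most $k$, then $\|w-M_tw\|_\infty\le2\min(1,k^2/t)\|w\|_\infty$.*

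Thus the fraction of information lost at degree $k$, or bandwidth $1/k$, is of order
$$
\ell(k)=\frac1n\sum_{i=1}^n\min\Big(1,\frac{k^2}{t_i}\Big).
$$
For $\beta>0$, put $K=n^{1/(2\beta+1)}$ and $k_j=2^jK$, and define
$$
D_\beta=\begin{cases}
\sqrt n\,\Big\{\sum_{j\ge0}k_j^{-2\beta}\ell(k_j)^2\Big\}^{1/2},&\beta\notin\mathbb N,\\[6pt]
\sqrt n\,\max_{j\ge0}k_j^{-\beta}\ell(k_j),&\beta\in\mathbb N.
\end{cases}\tag{1}
$$

### 2.2 Smooth Density Difference

**Theorem 1.** *Let $\gamma>1/2$ and $\rho_n=n^{-(2\gamma-1)/(4\gamma+2)}(\log n)^2$. For every trial profile:*

*(i) There is a randomized map from $X$ to $Y=(Y_1,\dots,Y_n)$ with the following property. For each $(p_0,p_1)\in\mathcal D_\gamma$, there is a pair $(p_0^\dagger,p_1^\dagger)\in\mathcal D_\gamma$ with the same difference $\tau$ such that*
$$
\mathrm{TV}\Big(\mathrm{Law}(Y),\ \bigotimes_{i=1}^np^\dagger_{A_i}\Big)\le C(D_\gamma+\rho_n).
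$$

*(ii) The largest gap in minimax risk satisfies*
$$
c\min(1,D_\gamma)-C\rho_n\ \le\ \delta_\tau\ \le\ C(D_\gamma+\rho_n).
$$

*In particular, as $n\to\infty$, $\delta_\tau\to0$ if and only if $D_\gamma\to0$.*

The map has two steps. First, different profiles blur the two densities differently, so their common rough part does not cancel. We discard trials at random until both groups are blurred by the same operator. Second, we replace a small fraction of the observations by draws that undo the blur of an estimate of $\tau$. Neither step estimates $p_0$ or $p_1$.

The lower bound must hold without assuming that the oracle knows the individual densities. We construct a prior under which the oracle's posterior factorizes across all scales, and show that its optimal action cannot be predicted from the counts. We then show that the oracle attains nearly the same performance at every pair with the given difference.

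### 2.3 The Role of the Harmonic Mean

Write $\tilde t=n/\sum_it_i^{-1}$ and $\tilde t_\beta=n/\sum_i\max(t_i,n^{2/(2\beta+1)})^{-1}$.

**Corollary 1.** *If $\beta\ge2$, then for every profile*
$$
D_\beta\asymp n^{5/(4\beta+2)}/\tilde t_\beta .
$$
*If $\beta<2$, then $D_\beta\lesssim\sqrt n\,\tilde t^{-\beta/2}$. After truncation at one, this bound is sharp whenever a fixed fraction of the units have $t_i\lesssim\tilde t$.*

*Proof.* Since $\ell(2k)\le4\ell(k)$, the term $j=0$ determines the order of (1) when $\beta\ge2$. That term is $\sqrt K\ell(K)=K^{5/2}/\tilde t_\beta$.

For $\beta<2$, use $\ell(k)\le\min(1,k^2/\tilde t)$. The resulting terms decay geometrically on both sides of $k=\sqrt{\tilde t}$. Under the last condition the bound on $\ell$ reverses up to a constant. If $\tilde t\ge K^2$, this gives the matching term, and otherwise it gives $D_\beta\gtrsim1$. ∎

So for $\gamma\ge2$, a harmonic mean is the correct summary of the trials for the problem itself, and not only for the estimators of LBK.

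**Severely unequal trials.** Changing the trials of $m$ units changes $D_\beta$ by $O(m\sqrt K/n)$. Hence $o(n^{(4\beta+1)/(4\beta+2)})$ units may have a single trial at no asymptotic cost.

For $\beta<2$, many scales can contribute at once. Take $t_i=\lceil T(i/n)^{2/\beta}\rceil$, with $T$ within logarithmic factors of $n^{1/\beta}$. Then $\ell(k)\asymp k^\beta T^{-\beta/2}$ for $K\le k\le\sqrt T$. The threshold is $T\gg n$ for $\beta=1$, but $T\gg(n\log n)^{1/\beta}$ for noninteger $\beta$.

### 2.4 Tuning and Inference

Suppose $D_\gamma\to0$. Take any statement about the output of an oracle procedure and $\tau$ that holds with a given probability uniformly over $\mathcal D_\gamma$. By Theorem 1(i), it holds with that probability up to $o(1)$ when the procedure is applied to $Y$. This covers the level and power of tests, the coverage and width of bands, and error bounds together with their constants.

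In particular, the joint cross-validation rule that LBK analyze for true proportions can be run on $Y$. Their oracle inequality needs no smoothness of $p_0$ or $p_1$, so its rates carry over in probability. Because the map preserves $\tau$, adaptation to smoothness greater than $\gamma$ also carries over. We make no claim about cross-validation on the raw ratios $X_i/t_i$.

## 3 The Individual Densities

Now let all $Q_i$ have one density $p$, which is itself the target. For a class $\mathcal P$, the Le Cam distance between counts and true proportions is
$$
\Delta(\mathcal P)=\inf_{X\mapsto Y}\ \sup_{p\in\mathcal P}\ \mathrm{TV}\{\mathrm{Law}_p(Y),p^{\otimes n}\},
$$
where the infimum is over randomized maps.

**Theorem 2.** *Let $s>0$ and $L>1$, and let $\mathcal P_s$ be the densities in $\mathcal H(s,L)$ that are at least $p_{\min}$. For every $n\ge1$ and every trial profile,*
$$
\Delta(\mathcal P_s)\asymp\min(1,D_s).
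$$

There is no remainder term and no restriction on $s$. The proof uses no Gaussian approximation.

LBK do not assume that $p$ is bounded below. Without that assumption the answer changes.

**Theorem 3.** *Let $\mathcal P_s^0$ be all densities in $\mathcal H(s,L)$, with $L$ sufficiently large depending on $s$. If $\sum_it_i^{-\min(s,3)/2}\to0$, then $\Delta(\mathcal P^0_s)\to0$. For equal trials and $n\to\infty$, this condition is also necessary.*

For a common trial count $t$, the sharp requirements are as follows.

| Goal | Requirement |
|---|---|
| Oracle pointwise rate for $p$ (Lee and Kennedy, 2026) | $t\gtrsim n^{2/(2s+1)}$ |
| Every problem about $\tau$ | $t\gg n^{\max\{1/\gamma,\ 5/(4\gamma+2)\}}$ |
| Every problem about a positive $p$ | $t\gg n^{\max\{1/s,\ 5/(4s+2)\}}$ |
| Every problem about a $p$ that may vanish | $t\gg n^{2/\min(s,3)}$ |

For example, take positive Lipschitz densities with a 4-smooth difference. Matching the oracle on every question about the densities requires $t\gg n$. For the difference, $t\gg n^{5/18}$ is enough. The condition of LBK for the pointwise rate alone is $t\gtrsim n^{8/9}$.

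## 4 Conclusion

One index of the trial profile decides when counts can replace true proportions for positive densities. For a comparison of two populations, it is evaluated at the smoothness of their difference.

Two cases remain open. For $\gamma\le1/2$, Appendix A.2 still shows that $D_\gamma\to0$ is sufficient, but we have not proved necessity. For densities that may vanish, we have necessity only under equal trials. As in LBK, the law of $Q_i$ within a group is assumed not to depend on $t_i$. Finally, our necessary conditions concern all losses together, and a particular loss may need fewer trials.

## A Proof of Main Results

The function $\ell$ is nondecreasing, and $\ell(ck)\le c^2\ell(k)$ for $c\ge1$. We may therefore round $K$ up to a power of two, changing $D_\beta$ by a bounded factor. Then $nK^{-2\beta}\le K$, $nK^{-2\beta}\asymp K$, and $\sqrt K\ell(K)\lesssim D_\beta$.

### A.1 Proof of Lemma 1, and a Pilot Estimator

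For $k\le t$, the $j$th factor of $\lambda_{t,k}$ is $1-(2j+2)/(t+j+2)$. Hence
$$
1-\frac{k(k+1)}{t+2}\le\lambda_{t,k}\le\exp\Big\{-\frac{k(k+1)}{2t+1}\Big\}.
$$
This gives (a), the case $k>t$ being immediate.

For (b), let $\mathcal Aw=-\{q(1-q)w'\}'$, so that $\mathcal A\phi_k=k(k+1)\phi_k$. Comparing eigenvalues gives, on polynomials, the identity of Berens and Xu (1991):
$$
M_u-M_{u-1}=\frac{M_u\mathcal A}{u(u+1)}.
$$
Summing over $u>t$ yields $\|w-M_tw\|_\infty\le\|\mathcal Aw\|_\infty/(t+1)$. With $q=(1-\cos\vartheta)/2$, we have $-\mathcal Aw=d^2w/d\vartheta^2+(1/2-q)w'$. The Bernstein and Markov inequalities therefore give $\|\mathcal Aw\|_\infty\le2k^2\|w\|_\infty$. The bound $2\|w\|_\infty$ is trivial. ∎

By Jackson's theorem, each $f\in\mathcal H(\beta,C)$ has polynomial approximants $f_{[k]}$ of degree at most $k$, with the same integral as $f$, such that $\|f-f_{[k]}\|_\infty\lesssim k^{-\beta}$.

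**Lemma 2.** *Let $f\in\mathcal H(\beta,C)$ be a density with values in a fixed compact subset of $(w_-,w_+)$. Suppose $\mathbb E(\hat f_k-\langle f,\phi_k\rangle)^2\lesssim1/n$ for $1\le k\le K$. Let $w$ be the $L_2$ projection of $1+\sum_{k=1}^K\hat f_k\phi_k$ onto the polynomial densities of degree at most $K$ with values in $[w_-,w_+]$. If $R\phi_k=r_k\phi_k$ with $0\le r_k\lesssim\pi+\ell(k)$ for $k\geq 1$, then*
$$
n\,\mathbb E\|R(w-f)\|^2\lesssim K\pi^2+D_\beta^2 .
$$

*Proof.* The convex set onto which we project contains a point within $CK^{-\beta}$ of $f$: take $f_{[K]}$ if $K$ is large, and the constant 1 otherwise. Projection is a contraction, so $\mathbb E\|w-f\|^2\lesssim K/n+K^{-2\beta}\asymp K/n$. Since $w$ has degree at most $K$,
$$
\|R(w-f)\|^2\lesssim\{\pi^2+\ell(K)^2\}\|w-f\|^2+\sum_{k>K}\ell(k)^2\langle f,\phi_k\rangle^2 .
$$
It remains to bound the last sum by $CD_\beta^2/n$.

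For noninteger $\beta$, split it into dyadic blocks and use $\sum_{k>k_j}\langle f,\phi_k\rangle^2\lesssim k_j^{-2\beta}$. For integer $\beta$, use $\ell(k)\lesssim k^\beta D_\beta/\sqrt n$ and $\sum_kk^{2\beta}\langle f,\phi_k\rangle^2\lesssim1$. The latter follows from the classical identity
$$
\sum_{k\ge\beta}\frac{(k+\beta)!}{(k-\beta)!}\langle f,\phi_k\rangle^2=\int\{q(1-q)\}^\beta f^{(\beta)}(q)^2\,dq .\qquad∎
$$

### A.2 Proof of Theorem 1(i)

This subsection holds for every $\gamma>0$. Put
$$
\eta=\sqrt{\log n/(\epsilon n)},\qquad \pi=C_1(\eta+D_\gamma/\sqrt K),
$$
with $C_1$ a large constant. We prove the bound $C\sqrt K\pi$. This suffices, because $\sqrt K\eta\to0$ always and $\sqrt K\eta\lesssim\rho_n$. We may assume that $\sqrt K\pi\le1$ and that $n$ is large.

**Step 1: a common blur.** Let $F_a$ be the empirical distribution function of the trials in group $a$. On the nonnegative integers, set $F=\min(1,\eta+F_0+F_1)$. For each group, draw $n_a$ independent values $T\sim F$, with empirical distribution function $\hat F_a$.

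Massart's (1990) inequality gives $\mathbb P(\|\hat F_a-F\|_\infty>\eta)\le2e^{-2n_a\eta^2}\le2n^{-2}$. Outside this event $\hat F_a\ge F_a$, since also $\hat F_a=1$ wherever $F=1$. By sorting, we can then assign each $T$ to a distinct unit of the group with at least $T$ trials. Subsample $T$ of that unit's trials without replacement, and form the beta draw. On the exceptional event, output anything.

Given the $T$'s, the outputs on the good event are independent with densities $M_Tp_a$. List them in the order in which the $T$'s were drawn. Up to $4n^{-2}$ in total variation, we now have independent i.i.d. samples from $Mp_0$ and $Mp_1$, where $M=\mathbb EM_T$. Summation by parts gives
$$
\mathbb E\min(1,k^2/T)\le\eta+\ell(k)/\epsilon .\tag{2}
$$

**Step 2: the target pair.** Let $f_1=f=1+\tau/2$, $f_0=2-f$, and $R=\mathrm{Id}-(1-\pi)M$. Note that
$$
Rg/\pi=g+(1-\pi)(g-Mg)/\pi .\tag{3}
$$
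Write $f=f_{[K]}+\sum_j(f_{[k_{j+1}]}-f_{[k_j]})$. Lemma 1(b) and (2) give
$$
\|f-Mf\|_\infty\lesssim\eta+\ell(K)+\sum_{j\ge0}\ell(k_j)k_j^{-\gamma}.
$$
Each summand is at most $\min(D_\gamma/\sqrt n,2^{-j\gamma})$, so the sum is $O(D_\gamma\log n/\sqrt n+1/n)$. Thus $\|f-Mf\|_\infty\le C\pi/C_1$, with $C$ independent of $C_1$.

For large $C_1$, (3) shows that $Rf_a/\pi$ is a density with values in $[p_{\min},p_{\max}]$. So is $Mp_a$, and hence so is
$$
p_a^\dagger=(1-\pi)Mp_a+Rf_a .
$$
Moreover, $p_1^\dagger-p_0^\dagger=(1-\pi)M\tau+R\tau=\tau$.

**Step 3: restoring the difference.** Split each sample into halves. By (2), the eigenvalues of $M$ up to degree $K$ are at least $1/2$ when $C_1$ is large. Using the first halves, let $\hat f_k$ be half the difference of the group means of $\phi_k$, divided by the $k$th eigenvalue. This is unbiased for $\langle f,\phi_k\rangle$, with variance $O(1/n)$.

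Form $w$ as in Lemma 2, with range $[p_{\min},2-p_{\min}]$, and set $w_1=w$, $w_0=2-w$. By Lemma 1(b) and (3), $Rw_a/\pi$ is a density when $C_1$ is large. Independently replace each second-half observation of group $a$, with probability $\pi$, by a draw from $Rw_a/\pi$.

Given the first halves, the results are independent with densities $p_a^\dagger\pm R(w-f)$. Their joint Kullback–Leibler divergence from exact samples is at most $n\|R(w-f)\|^2/p_{\min}$. The eigenvalues of $R$ are $O\{\pi+\ell(k)\}$. By Pinsker's inequality and Lemma 2, at a cost $C\sqrt K\pi$ we may treat the second halves as exact samples from $p_0^\dagger,p_1^\dagger$, independent of the first halves.

Now exchange roles, as in Nussbaum (1996). Estimate $\langle f,\phi_k\rangle$ by half the difference of group means in the new second halves, and correct the first halves in the same way. This costs another $C\sqrt K\pi$, and the triangle inequality finishes the proof. ∎

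### A.3 A Decision Problem That Separates the Experiments

This construction serves both Theorems 1 and 2. Ray and Schmidt-Hieber (2018) bound deficiencies from below by thresholding a weighted sum of coordinate losses. We combine that idea with a Riesz product and a lottery form of the quadratic score (cf. Hossain and Okui, 2013).

**The prior.** Fix $\beta>0$, $\omega\in(0,1/4]$ and $U=[1/2,1/2+\omega)$. Let $\psi\not\equiv0$ be smooth and 1-periodic, vanish near the integers, and satisfy $|\psi|\le1$ and $\psi(x+1/2)=-\psi(x)$.

Put $N_j=nk_j^{-2\beta}$, and let $d_j$ be the largest power of two not exceeding $\max(1,N_j)$. For a small constant $\kappa>0$, set
$$
\sigma_j=\min(1,\sqrt{N_j}),\qquad h_j=\kappa\sigma_j\sqrt{d_j/n},\qquad \ell_j=\ell(k_j).
$$
Then $d_j\le\min(K,n)$, $d_j\sigma_j^2\asymp N_j$, and $h_j\le\kappa\min(\sigma_j,k_j^{-\beta})$.

Let $\mathcal J$ be a finite nonempty set of levels $j$, consisting of one level if $\beta$ is an integer. For $\nu=(j,l)$ with $j\in\mathcal J$ and $1\le l\le d_j$, define
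$$
\psi_\nu(q)=h_j\psi(k_jx)\,\mathbf 1\{(l-1)/d_j\le x<l/d_j\},\qquad x=(q-1/2)/\omega .
$$
These functions are smooth, and $\|\psi_\nu\|^2\le\kappa^2\sigma_j^2/n$. We also write $\sigma_\nu$ for $\sigma_j$, and similarly for other level quantities. For signs $\theta=(\theta_\nu)$ and $0<|\alpha|\le1$, put
$$
\Pi_{\alpha,\theta}=\prod_\nu\{1+\theta_\nu\tanh(\alpha\psi_\nu)\}.
$$

The level-$j$ part of $\log\Pi_{\alpha,\theta}$ has $m$th derivative $O(\kappa k_j^{m-\beta})$. For $0<b<1$, we have $\sum_j\min(k_j^{-b},k_j^{1-b}u)\lesssim u^b$. This bounds the Hölder norm of the logarithm for noninteger $\beta$, and for integer $\beta$ there is only one level. Exponentiating,
$$
\Pi_{\alpha,\theta}-1\in\mathcal H(\beta,C\kappa),\qquad\|\Pi_{\alpha,\theta}-1\|_\infty\le C_2\kappa K^{-\beta}.\tag{4}
$$

Swapping the two halves of every level-$j$ period preserves Lebesgue measure. It changes the sign of the level-$j$ functions and fixes those of all finer levels, because $d_{j'}\le k_j$ for every $j'$. Functions at the same level have disjoint supports.

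Applying this swap at the coarsest level present shows that every nonempty product of odd functions of distinct $\psi_\nu$'s integrates to zero. Hence the $\psi_\nu$ are orthogonal, and $\int_U(\Pi_{\alpha,\theta}-1)=0$. The same argument gives
$$
\int\psi_\nu\Pi_{\alpha,\theta}=\theta_\nu\int\psi_\nu\tanh(\alpha\psi_\nu)\,\Pi^{>j}_{\alpha,\theta},\tag{5}
$$
where $\Pi^{>j}$ retains the levels finer than that of $\nu$. This integral is $O(\kappa^2\sigma_j^2/n)$ and has the sign of $\alpha\theta_\nu$.

Let $p_\circ$ be a density with values in $[p_{\min},p_{\max}]$ that is constant on $U$, and let $\epsilon\le|\alpha_i|\le1$. Draw $\theta$ uniformly, then draw $Q_i\sim p_\circ\Pi_{\alpha_i,\theta}$ independently. Since $1+\theta\tanh z=e^{\theta z}/\cosh z$, the signs are independent given $Q$, with
$$
\mathbb E(\theta_\nu\mid Q)=\tanh S_\nu,\qquad S_\nu=\sum_i\alpha_i\psi_\nu(Q_i).
$$

**The gain.** Set
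$$
D_{\mathcal J}^2=\sum_{j\in\mathcal J}d_j\sigma_j^2\ell_j^2,\qquad c_\nu=\sigma_\nu\ell_\nu/D_{\mathcal J},
$$
so that $\sum_\nu c_\nu^2=1$. An action is a vector $v$ with entries in $[-1,1]$. Define
$$
r_\nu(m,v_\nu)=\tfrac12+\tfrac14(mv_\nu-\sigma_\nu v_\nu^2),\qquad
\Gamma(r)=\mathbb E\,\Phi\Big(\sum_\nu c_\nu B_\nu-y\Big).
$$
Here $\Phi$ is the normal distribution function, the $B_\nu\sim\mathrm{Bernoulli}(r_\nu)$ are independent, and $y$ is a constant chosen below. The gain is $G(\theta,v)=\Gamma\{(r_\nu(\theta_\nu,v_\nu))_\nu\}\in[0,1]$.

The function $\Gamma$ is affine in each coordinate, with $0\le\partial_\nu\Gamma\le c_\nu$. Therefore $G$ is 1-Lipschitz in $v$. Also, the posterior expected gain is obtained by replacing each $\theta_\nu$ with $\tanh S_\nu$. It is maximized by $v^*(S)$, whose entries are $\tanh(S_\nu)/(2\sigma_\nu)$ clipped to $[-1,1]$. Let
$$
H_\nu(S_\nu)=r_\nu(\tanh S_\nu,v_\nu^*),\qquad H=\sum_\nu c_\nu H_\nu(S_\nu),\qquad y=\mathbb EH .
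$$

**Proposition 1.** *For each sufficiently small fixed $\kappa$, every randomized rule $v=v(X)$ satisfies*
$$
\mathbb EG(\theta,v^*(S))-\mathbb EG(\theta,v)\gtrsim\min(1,D_{\mathcal J}).
$$

*Proof.* **Step 1: $\mathrm{Var}(H)\lesssim1$.** We have $|H_\nu'|\le1$, and $H_\nu'$ is $C/\sigma_\nu$-Lipschitz. Let a superscript $-i$ indicate deletion of unit $i$. At most one function per level is nonzero at $Q_i$, so
$$
H-H^{-i}=\alpha_i\sum_\nu c_\nu H_\nu'(S_\nu^{-i})\psi_\nu(Q_i)+O\Big(\sum_jc_jh_j^2/\sigma_j\Big).
$$
Given $\theta$, the first term has second moment $O(1/n)$, by orthogonality and boundedness of the density. The remainder is $O(n^{-1/2})$, because $c_j\sqrt{d_j}\le1$ and $\sum_jh_j\lesssim1$. The Efron–Stein inequality gives $\mathrm{Var}_\theta H\lesssim1$.

Let $\theta^\nu$ be $\theta$ with coordinate $\nu$ flipped. Its likelihood ratio against $\theta$ is $\Lambda_\nu=e^{-2\theta_\nu S_\nu}$. For $\mu\ne\nu$, the product $\Lambda_\mu\Lambda_\nu$ is also a likelihood ratio, so the variables $\Lambda_\nu-1$ are orthogonal under $\theta$. Their second moments are at most $\exp(Cn\|\psi_\nu\|^2)-1\lesssim1$. By Bessel's inequality,
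$$
\sum_\nu(\mathbb E_{\theta^\nu}H-\mathbb E_\theta H)^2=\sum_\nu\mathrm{Cov}_\theta(H,\Lambda_\nu)^2\lesssim\mathrm{Var}_\theta H\lesssim1 .
$$
Efron–Stein on the cube now gives $\mathrm{Var}(\mathbb E_\theta H)\lesssim1$, completing the step.

**Step 2: the counts leave $S$ uncertain.** Given $(\theta,X)$, draw an independent copy $Q'$ of $Q$, with corresponding $S'$ and $H'$. In this step and the next, condition on $\theta$.

Let $\zeta_{ij}\in\mathbb R^{d_j}$ have entries $\alpha_i\{\psi_{j,l}(Q_i)-\psi_{j,l}(Q_i')\}$. These vectors are symmetric and independent across $i$. With $u_{ij}=\min(1,k_j^2/t_i)$, we claim that
$$
\mathbb E|\zeta_{ij}|^2\gtrsim h_j^2u_{ij},\qquad \mathbb E|\zeta_{ij}|^4\lesssim h_j^4u_{ij}^2 .\tag{6}
$$
At most two entries are nonzero, so $|\zeta_{ij}|\lesssim h_j\min(1,k_j|Q_i-Q_i'|)$. The binomial fourth moment gives $\mathbb E|Q_i-Q_i'|^4\lesssim t_i^{-2}$, proving the second bound.

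For the first, let $f=\sum_l\psi_{j,l}$, so that $\|f\|\asymp h_j$. The density of $Q_i$ is bounded below, so comparison with the uniform density gives
$$
\mathbb E|\zeta_{ij}|^2\gtrsim\min_g\mathbb E\{f(Q_i)-g(X_i)\}^2\gtrsim\langle f,f-M_{t_i}f\rangle .
$$
The primitive of $f$ vanishes outside $U$ and is $O(h_j/k_j)$. If $g$ is the projection of $f$ onto degrees at most $m$, integration by parts yields
$$
\|g\|^2=\int fg\lesssim\frac{h_j}{k_j}\Big\{\int q(1-q)g'^2\Big\}^{1/2}\le\frac{h_j}{k_j}\sqrt{m(m+1)}\,\|g\| .
$$
For $m$ the integer part of $ck_j$ with $c$ small, this gives $\|g\|\le\|f\|/2$. Hence $\langle f,f-M_{t_i}f\rangle\gtrsim(1-\lambda_{t_i,m+1})h_j^2$, and Lemma 1(a) proves (6).

Write $S_j=(S_{j,l})_l$, so that $S_j-S_j'=\sum_i\zeta_{ij}$. Independent centered vectors satisfy $\mathbb E|\sum_i\zeta_i|^4\le3(\sum_i\mathbb E|\zeta_i|^2)^2+\sum_i\mathbb E|\zeta_i|^4$. Therefore
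$$
\mathbb E|S_j-S_j'|^2\asymp\big(\mathbb E|S_j-S_j'|^4\big)^{1/2}\asymp\kappa^2d_j\sigma_j^2\ell_j .\tag{7}
$$

**Step 3: the same holds for $v^*$.** As a function of $S_\nu$, the action $v_\nu^*$ has slope at most $1/(2\sigma_\nu)$ everywhere, and at least $1/(5\sigma_\nu)$ on $[-\sigma_\nu,\sigma_\nu]$. Expanding the product of independent sums gives
$$
\mathbb E\{(S_\nu-S_\nu')^2(S_\nu-\mathbb ES_\nu)^2\}\le(4h_\nu^2+3\,\mathrm{Var}S_\nu)\,\mathbb E(S_\nu-S_\nu')^2 .
$$
The quantities $h_\nu^2$, $\mathrm{Var}S_\nu$ and, by (5), $(\mathbb ES_\nu)^2$ are all at most $C\kappa^2\sigma_\nu^2$, with $C$ independent of $\kappa$. So for small $\kappa$, at least half of $\mathbb E(S_\nu-S_\nu')^2$ comes from the event $\{|S_\nu|,|S_\nu'|\le\sigma_\nu\}$.

Fix such a $\kappa$, and set
$$
\Xi=\sum_\nu c_\nu\sigma_\nu\{v_\nu^*(S)-v_\nu^*(S')\}^2 .
$$
By (7) and Minkowski's inequality, both $\mathbb E\Xi$ and $(\mathbb E\Xi^2)^{1/2}$ are of order $\sum_jc_j\sigma_jd_j\ell_j=D_{\mathcal J}$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\ge c_*D_{\mathcal J})\ge c_*$ for a constant $c_*>0$. This holds for each $\theta$, hence unconditionally.

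**Step 4: regret.** By Step 1, there is a constant $C_3$ such that the event $E=\{|H-y|\le C_3,\ |H'-y|\le C_3\}$ has probability at least $1-c_*/2$.

Suppose $r\le r^*$ coordinatewise and $|\sum_\nu c_\nu r^*_\nu-y|\le C_3$. Then
$$
\Gamma(r^*)-\Gamma(r)\gtrsim\min\Big\{1,\sum_\nu c_\nu(r_\nu^*-r_\nu)\Big\}.\tag{8}
$$
To see this, move from $r^*$ toward $r$, stopping if the weighted sum has dropped by one. Along this segment, $\sum_{\mu\ne\nu}c_\mu B_\mu-y$ has mean at most $C_3+2$ in absolute value and variance at most $1/4$. Chebyshev's inequality gives $\partial_\nu\Gamma\ge\frac34c_\nu\Phi'(C_3+4)$. Integration and monotonicity prove (8).

Given $Q$, the rule $v$ is independent of $\theta$. Strong concavity gives
$$
H_\nu(S_\nu)-r_\nu(\tanh S_\nu,v_\nu)\ge\tfrac14\sigma_\nu\{v_\nu-v_\nu^*(S)\}^2 .
$$
The triples $(\theta,Q,v)$ and $(\theta,Q',v)$ have the same law, so the regret can be computed with either $Q$ or $Q'$. Add the two expressions, apply (8), and use $(a-b)^2+(a-b')^2\ge(b-b')^2/2$. The regret is then at least
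$$
c\,\mathbb E\{\mathbf 1_E\min(1,\Xi/8)\}\gtrsim\min(1,D_{\mathcal J}).\qquad∎
$$

### A.4 Proof of Theorem 1(ii)

The upper bound follows by applying oracle rules to $Y$. For the lower bound, we show that the oracle can attain the gain of Proposition 1 without knowing the individual densities.

Write $\mathcal W_1,\mathcal W_2$ for Wasserstein distances and $\|\cdot\|_F$ for the Frobenius norm. We use the following theorem of Zhai (2018). If $V_1,\dots,V_m\in\mathbb R^d$ are i.i.d. and centered, with covariance $\Sigma$ and $|V_i|\le b$, then
$$
\mathcal W_2\Big(\sum_iV_i,\ N(0,m\Sigma)\Big)\le5\sqrt d\,b\,(1+\log m).\tag{9}
$$
We also use the elementary bound
$$
\mathcal W_2\{N(0,\Sigma),N(0,I)\}\le\|\Sigma^{1/2}-I\|_F\le\|\Sigma-I\|_F .\tag{10}
$$

**Lemma 3.** *Let $V_1,\dots,V_m\in\mathbb R^d$ be i.i.d., with $d\le B$, $|V_i|^2\le B$, unknown mean $\mu$, and unknown covariance $\Sigma\preceq I$. There is a randomized statistic $W$ such that*
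$$
\mathcal W_1\{W,N(\sqrt m\mu,I)\}\lesssim B(1+\log m)^2/\sqrt m .
$$

*Proof.* Divide the data into consecutive batches of sizes $1,1,2,4,\dots$, the last possibly incomplete. For a batch of size $N$ after the first, let $\hat\Sigma$ be the empirical covariance of all earlier observations. There are at least $N$ of these, so $\mathbb E\|\hat\Sigma-\Sigma\|_F\le3B/\sqrt N$.

Add fresh centered Gaussian noise with covariance $N(I-\hat\Sigma)_+$ to the batch sum. Taking the positive part is a Frobenius contraction, and $I-\Sigma\succeq0$. Hence
$$
\|\Sigma+(I-\hat\Sigma)_+-I\|_F\le\|\hat\Sigma-\Sigma\|_F .
$$
By (9) and (10), given the past, the noisy sum is within
$$
10B(1+\log m)+\sqrt N\|\hat\Sigma-\Sigma\|_F
$$
in $\mathcal W_1$ of a Gaussian with mean $N\mu$ and covariance $NI$. The first batch is within $3\sqrt B$ of its Gaussian.

Replace the batches by independent Gaussians, from last to first. There are $O(1+\log m)$ replacements. Taking $W$ to be the total divided by $\sqrt m$ proves the lemma. ∎

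**The reference pairs.** Use Appendix A.3 with $\beta=\gamma$ and $\alpha_i=\alpha^{(A_i)}$, where $\alpha^{(1)}=n_0/n$ and $\alpha^{(0)}=-n_1/n$. Let $p_\circ$ equal $p_{\max}/(1+C_2\kappa K^{-\gamma})$ on $U$, and the normalizing constant elsewhere.

Choose $\omega$, and then $\kappa$, small. By (4), the pairs $p_{a,\theta}=p_\circ\Pi_{\alpha^{(a)},\theta}$ belong to $\mathcal D_\gamma$. By (5), their differences $\tau_\theta$ satisfy $\operatorname{sign}\int\psi_\nu\tau_\theta=\theta_\nu$, so they are distinct.

Levels $j>2\log_2n$ contribute $O(n^{-1/2})$ to $D_\gamma$. Choose $\mathcal J$ among the other levels so that $D_{\mathcal J}\ge cD_\gamma-Cn^{-1/2}$. The dimension is then $\sum_jd_j\lesssim K$.

**An oracle rule for all pairs.** Define the vector $V(q)$ with entries $\psi_\nu(q)/(\sqrt{p_{\max}}\|\psi_\nu\|)$. Then $|V|^2\lesssim K$. By orthogonality, $V$ has covariance at most $I$ under every density bounded by $p_{\max}$. With $W_a=n_a^{-1/2}\sum_{A_i=a}V(Q_i)$,
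$$
S_\nu=\sqrt{p_{\max}}\,\|\psi_\nu\|\sum_{a=0,1}\alpha^{(a)}\sqrt{n_a}\,W_{a,\nu}.\tag{11}
$$
Since $\sqrt n\|\psi_\nu\|\le\sigma_\nu$, the gain $G(\theta,v^*(S))$ is a $C$-Lipschitz function of $(W_0,W_1)$.

Let $\hat v$ be the oracle rule obtained by replacing each $W_a$ in (11) with the statistic of Lemma 3. Consider any pair in $\mathcal D_\gamma$ with difference $\tau_\theta$, and put $\mu_a=\int Vp_a$. Up to $CK(\log n)^2/\sqrt n\asymp\rho_n$, the expected gain of $\hat v$ equals its value under independent $W_a\sim N(\sqrt{n_a}\mu_a,I)$. That value depends on the pair only through
$$
\sum_a\alpha^{(a)}n_a\mu_a=\frac{n_0n_1}n\int V\tau_\theta ,
$$
and hence only through $\theta$. Call it $\bar g(\theta)$.

At the reference pair, $p_{a,\theta}=p_{\max}+O(K^{-\gamma})$ on $U$. The second-moment matrix of $V$ is thus within $O(K^{-\gamma})$ of $I$ in operator norm, and Bessel's inequality gives $|\mu_a|\lesssim K^{-\gamma}$. So the covariance is within $CK^{1/2-\gamma}\lesssim\rho_n$ of $I$ in Frobenius norm. By (9) and (10), the gain $g(\theta)=\mathbb E_\theta G(\theta,v^*(S))$ of the unmodified rule also equals $\bar g(\theta)+O(\rho_n)$.

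Thus $\hat v$ has expected gain at least $g(\theta)-C\rho_n$ at *every* pair with difference $\tau_\theta$.

**The loss.** Define
$$
\mathcal L(\tau_\theta,v)=\tfrac12\{1+g(\theta)-G(\theta,v)\},
$$
and let $\mathcal L(\tau,v)=0$ for all other $\tau$. The rule $\hat v$ shows that $\mathcal R_Q(\mathcal L)\le1/2+C\rho_n$. Averaging over the reference pairs and applying Proposition 1 gives $\mathcal R_X(\mathcal L)\ge1/2+c\min(1,D_{\mathcal J})$. Subtracting proves the lower bound. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Use Appendix A.3 with $\beta=s$, $p_\circ=1$ and $\alpha_i=1$. Choose $\mathcal J$ with $D_{\mathcal J}\gtrsim D_s$. For small $\kappa$, (4) places the prior in $\mathcal P_s$. If a map $X\mapsto Y$ has error $\delta$, then applying the oracle's Bayes rule to $Y$ has regret at most $\delta$. Proposition 1 gives $\delta\gtrsim\min(1,D_s)$.

**Upper bound.** To avoid the remainder in Appendix A.2, we correct each unit separately and then shuffle, following the learning-and-shuffling idea of Axelrod et al. (2022). The next lemma adapts the permanent bound of Han and Niles-Weed (2024).

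**Lemma 4.** *Let $Y_1,\dots,Y_m$ be independent with densities $1+e_i$ relative to a probability measure $P$. Put $\bar e=m^{-1}\sum_ie_i$ and $\chi=m^{-1}\sum_i\|e_i\|_P^2$, with norms in $L_2(P)$. The law $\mathbb S$ of a uniformly random permutation of the $Y_i$ satisfies*
$$
\mathrm{TV}(\mathbb S,P^{\otimes m})^2\le m\|\bar e\|_P^2+2\chi .
$$

*Proof.* We may assume $\chi\le1/2$. Let $\mathsf G$ be the Gram matrix of the functions $1+e_i$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathsf G/m$. For a unit vector $a+f$ in $L_2(P)$, with $a$ constant and $f$ centered,
$$
\frac1m\sum_i\langle1+e_i,a+f\rangle_P^2\le a^2+2\|\bar e\|_P\|f\|_P+\chi\|f\|_P^2\le1+2\|\bar e\|_P^2 .
$$
So $1\le\mu_1\le1+2\|\bar e\|_P^2$. The trace is $1+\chi$, so $\sum_{r\ge2}\mu_r\le\chi$.

Let $\xi$ be a circular complex Gaussian vector with covariance $\mathsf G$. Then $|\xi|^2/m$ is distributed as $\sum_r\mu_rE_r$, with $E_r$ independent standard exponentials. Wick's formula and the AM–GM inequality give
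$$
\int\Big(\frac{d\mathbb S}{dP^{\otimes m}}\Big)^2dP^{\otimes m}=\frac{\operatorname{per}\mathsf G}{m!}=\frac{\mathbb E\prod_i|\xi_i|^2}{m!}\le\sum_{m_1+m_2+\dots=m}\ \prod_r\mu_r^{m_r}\le\frac{\mu_1^m}{1-\chi}.
$$
The logarithm of the left side is at least $2\,\mathrm{TV}^2$, by Jensen's and Pinsker's inequalities. This proves the lemma. ∎

We may assume that $\ell(K)$ is below a small constant, since otherwise $D_s\gtrsim1$. Form the beta draws $Z_i\sim M_{t_i}p$, and split the units into halves $I_1,I_2$ with $|I_1|\le|I_2|$. For $k\le K$, the estimator
$$
\hat f_k=\sum_{i\in I_1}\phi_k(Z_i)\Big/\sum_{i\in I_1}\lambda_{t_i,k}
$$
is unbiased for $\langle p,\phi_k\rangle$. Its denominator is of order $n$, so its variance is $O(1/n)$. If $n=1$, take $\hat f_k=0$. Form $w$ as in Lemma 2, with range $[p_{\min}/2,2L]$.

Set $\pi_i=\min(1,C_1K^2/t_i)$ and $R_i=\mathrm{Id}-(1-\pi_i)M_{t_i}$. By Lemma 1(b) and (3), $R_iw/\pi_i$ is a density for large $C_1$. For $i\in I_2$, replace $Z_i$ with probability $\pi_i$ by a draw from this density. Given the first half, the result has density $p+R_i(w-p)$. Now shuffle these $m=|I_2|$ values.

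The $R_i$ are diagonal in the same basis and have nonnegative eigenvalues. Hence $\sum_i\|R_ig\|^2\le\|\sum_iR_ig\|^2$ for every $g$. With $\bar R=m^{-1}\sum_{i\in I_2}R_i$, Lemma 4 bounds the squared conditional distance from $p^{\otimes m}$ by
$$
3m\|\bar R(w-p)\|^2/p_{\min}.
$$
The eigenvalues of $\bar R$ are $O\{\ell(K)+\ell(k)\}$. Lemma 2 bounds the expectation of this display by $CD_s^2$.

Finally, exchange the halves as in Appendix A.2, using sample means of $\phi_k$ in the corrected half for the second pilot. The total error is $O(D_s)$. ∎

### A.6 Proof of Theorem 3

Write $s'=\min(s,3)$, $\sigma=t^{-1/2}$, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Sufficiency.** Output the beta draws. Squared Hellinger distance is subadditive over products, so it suffices to prove $d_H^2(p,M_tp)\lesssim\sigma^{s'}$ for $t\ge1$. We may assume $s\le3$.

By symmetry of the kernel, $M_tp(q)=\mathbb E\{p(Z)\mid Q=q\}$. Given $Q=q$, the error $Z-q$ has mean $(1-2q)/(t+2)$ and fourth moment $O(\sigma^4)$. For $s\le2$, Taylor's formula gives $|M_tp-p|\lesssim\sigma^s$, which is enough. For $2<s\le3$, it gives
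$$
|M_tp-p|\lesssim\sigma^2|p'|+\sigma^2|p''|+\sigma^s .
$$
Since $(\sqrt u-\sqrt p)^2\le\min\{|u-p|,(u-p)^2/p\}$, it remains to show that
$$
\int\min(\sigma^2|g|,\sigma^4g^2/p)\lesssim\sigma^s\qquad\text{for }g=p'\text{ and }g=p''.\tag{12}
$$

Let $x=\min(q,1-q)$. Nonnegativity gives $|p'|\le p/h+Lh/2$ for $0<h\le x$. Taking $h=\min(x,\sqrt p)$ and using $|p'|\le L$ yields $p'^2\lesssim p/x$. So for $g=p'$, the integral is at most $C\int_0^1\min(\sigma^2,\sigma^4/x)\,dx\lesssim\sigma^3$.

For $g=p''$, the set where $|p''|<\sigma^{s-2}$ contributes at most $\sigma^s$. Around any other point, with $a=|p''(q)|$, there is an interval $I_q\subset[0,1]$ of length $\asymp a^{1/(s-2)}$ on which $a/2\le|p''|\le2a$. On that interval $p$ is strongly convex or strongly concave, so $\{0\le p\le y\}$ has measure $O(\sqrt{y/a})$. Rearranging, the integral over $I_q$ is at most
$$
C\int_0^\infty\min(\sigma^2a,\sigma^4a/x^2)\,dx\lesssim a\sigma^3\lesssim\sigma^s|I_q| .
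$$
The last inequality uses $a\ge\sigma^{s-2}$ and $s\le3$. A finite subcover with overlap at most two proves (12).

**Necessity.** Suppose $t\lesssim n^{2/s'}$ along a subsequence. Adding trials can only decrease $\Delta$, so we may assume $n\sigma^{s'}\asymp1$. For a density $f_0$, the count has mass function $\bar f_0(x)/(t+1)$, where $\bar f_0(x)=\mathbb Ef_0\{\mathrm{Beta}(x+1,t-x+1)\}$. Fix a small $\eta>0$, and let $f_1=(1-\xi)f_0+\xi$, with $f_0$ and $\xi$ chosen as follows.

- If $s\ge3$, take $f_0=12(q-1/2)^2$ and $\xi=\eta^2\sigma^2$. Then $\bar f_0(x)\gtrsim\{(x+1)/(t+2)-1/2\}^2+\sigma^2$, so the average of $1/\bar f_0$ is $O(1/\sigma)$.

- If $s<3$, fix a smooth density $g$ that vanishes on $[0.4,0.6]$ and is bounded below outside $[0.3,0.7]$. Take $f_0=\sigma^s\sin^2(q/\sigma)+c_\sigma g$, with $c_\sigma$ normalizing, and $\xi=\eta^2\sigma^s$. For $x/t\in[1/4,3/4]$, the beta density is $O(1/\sigma)$ and has mass at least $3/4$ within $\sigma$ of its mean. Thus $\bar f_0(x)\gtrsim\sigma^s$ for these $x$. For the others, $\bar f_0(x)\gtrsim1$.

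In both cases $f_0,f_1\in\mathcal P_s^0$ for large $L$. The $\chi^2$ divergence between the two laws of one count is
$$
\frac{\xi^2}{t+1}\sum_x\frac{\{1-\bar f_0(x)\}^2}{\bar f_0(x)}\lesssim\eta^4\sigma^{s'} .
$$
On the other hand,
$$
d_H^2(f_0,f_1)\ge\frac\xi4\,\big|\{f_0\le\xi/4\}\big|\gtrsim\eta^3\sigma^{s'} .
$$
For $n$ units, the Hellinger distance is therefore at most $C\eta^2$ for the counts, and at least $c\eta^{3/2}$ for the true proportions. Randomization contracts Hellinger distance. So $\Delta\to0$ would force $c\eta^{3/2}\le C\eta^2$, which fails for small $\eta$. ∎
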